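\documentclass[useAMS,usenatbib]{mn2e}
\usepackage{amsmath,amssymb}

\newcommand{\expect}{\mathbb{E}}
\newcommand{\FAP}{{\rm FAP}}
\newcommand{\Vol}{{\rm Vol}}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\Wills}{\mathcal{W}}
\newcommand{\trials}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textit{#1.} }{\hfill$\square$\par\smallskip}

\title[Periodograms in non-Gaussian noise]{Detecting periodicities in non-Gaussian noise:
Rice-type bounds on the false alarm probability for sub-Gaussian and for symmetric errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic false alarm probabilities of the Lomb--Scargle periodogram and of its non-linear
extensions are derived for Gaussian errors. We prove upper bounds of the same form without
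this assumption. Suppose that every normalised linear combination of the errors has its tail
below a Gaussian-type envelope $T(u)$, such as $e^{-u^2/2}$ or $\kappa\ge1$ times the normal
tail. The errors may be dependent. Then, for every family of templates, every sampling and
every level $u\ge1$, the false alarm probability is at most $140\,T(u)\trials(Ku)$. Here
$\trials$ is the trials factor of the same family in white Gaussian noise, and $K$ is an
absolute constant, which we do not evaluate. This strengthens Talagrand's comparison theorem,
whose constant enters the exponent of the tail.

For models with $n$ non-linear parameters, three bounded derivatives and a uniformly
non-degenerate gradient matrix, we determine the worst case as $u\to\infty$. The trials
factor is at most $(2e/n)^{n/2}\Gamma(n/2+1)+o(1)$ times that of the Rice formula, and this
constant is optimal.

We also treat independent symmetric errors with arbitrary unknown distributions, using a
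self-normalised periodogram and a known base model. If its templates meet the same smoothness
conditions, the Rice formula is an upper bound up to a factor $1+o(1)$. For this periodogram
we further give a fully explicit bound, valid at all levels.
\end{abstract}

\section{Introduction}
The periodogram of \citet{Lomb76} and \citet{Scargle82} compares a time series with sinusoids
of many trial frequencies. Its highest peak is judged by the false alarm probability ($\FAP$),
the chance that noise alone produces a higher one. \citet{Baluev08} estimated this probability
by the Rice method. \citet[hereafter B13]{Baluev13} extended the estimate to non-sinusoidal
signals with $n$ non-linear parameters, using the work of \citet{AzaisDelmas02}. For a peak of
height $z$, the leading term of his result is
\begin{equation}
\FAP\approx A\,z^{(n-1)/2}e^{-z},
\label{rice}
\end{equation}
where $A$ is proportional to the volume of the family of templates.

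The derivation of~(\ref{rice}) requires Gaussian errors. It uses the joint density of a random
field and its gradient, which for other errors is unknown and may not exist. Yet the formula
is applied five or more standard deviations from the mean, where a Gaussian model is hardest
to justify. B13 emphasises that a useful estimate should not understate the $\FAP$. We
therefore ask how much larger than~(\ref{rice}) the $\FAP$ can be in non-Gaussian noise.

Three lines of earlier work bear on this question. The first consists of large-sample results,
such as those of \citet{DavisMikosch99} for the classical periodogram and of \citet{Nardi08}
and \citet{Chamandy08} for approximately Gaussian fields. They need many observations to
contribute to each template. This can fail for sparse sampling or for the narrow peaks
considered in B13.

The second line starts from the study of Student's test under symmetry by \citet{Efron69}.
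\citet{Pinelis94}, settling a conjecture of \citet{Eaton74}, showed that a normalised sum of
random signs has a tail below a constant multiple of the normal tail. He also proved the
analogue for linear models and the $\chi^2$ tail. For a single sum, the best constant is due
to \citet{BD15}, and \citet{Pinelis12} showed that it can be replaced by $1+o(1)$ at high
levels. These results hold for any sample size. However, they concern linear models, and even
an unknown frequency makes a model non-linear.

The third line is the comparison theorem of \citet{Talagrand87}, recently extended to convex
order by \citet{vanHandel25}. It covers every family of templates and every sub-Gaussian
noise, but it compares with Gaussian noise multiplied by a constant. The factor $e^{-z}$ then
becomes $e^{-cz}$ with a small $c$. \citet{Talagrand94} obtained the right exponent and power
of $z$ for Gaussian and empirical processes under polynomial entropy conditions. We know of no
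earlier comparison that preserves them for arbitrary families.

We prove such a comparison here. The quantity to compare is the \emph{trials factor}, the
ratio of the $\FAP$ to the tail of a single trial \citep[cf.][]{GrossVitells10}.
Theorem~\ref{th_main} shows that, for any noise whose one-dimensional projections have a
Gaussian-type envelope, the trials factor at level $u=\sqrt{2z}$ is at most $140$ times the
Gaussian trials factor at level $Ku$. The constant $K$ thus affects only the polynomial part
of~(\ref{rice}). This theorem then lets us find the best asymptotic coefficient for smooth
non-degenerate models.

Section~\ref{sec_def} defines the class of noises. Section~\ref{sec_main} proves the
comparison theorem, and Section~\ref{sec_coef} finds the best coefficient.
Section~\ref{sec_sym} treats independent symmetric errors of unknown distribution.
Section~\ref{sec_ex} applies the results to the two periodograms of B13.

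\section{Definition of the periodogram and of the noise}
\label{sec_def}
Let $x\in\mathbb R^N$ be the vector of errors, each divided by its nominal scale $\sigma_i$.
Weight the signal templates in the same way, project them orthogonally to the linear base
model, and normalise them. This gives a set $S$ of unit vectors. As shown in section~2 of B13,
when there is no signal and the fitted amplitude is non-negative, the periodogram maximum
equals $M_+^2/2$, where
\begin{equation}
M=\sup_{\psi\in S}x\cdot\psi .
\end{equation}
This identity is algebraic and holds for any noise. We write $z=u^2/2$ and
$\FAP(u)=\Pr\{M>u\}$. An amplitude of either sign corresponds to the set $S\cup(-S)$. Unless
stated otherwise, $S$ is any non-empty subset of the unit sphere, so the timings and the shape
of the signal are unrestricted.

Let $\varphi$, $\Phi$ and $\tail=1-\Phi$ be the standard normal density, distribution function
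and tail, and let $\gamma$ be a standard Gaussian vector in $\mathbb R^N$. The Gaussian trials
factor of $S$ is
\begin{equation}
\trials(u)=\Pr\Big\{\sup_{\psi\in S}\gamma\cdot\psi>u\Big\}\Big/\,\tail(u).
\end{equation}

An \emph{envelope} is a positive $C^1$ function $T$ on $[0,\infty)$ such that
\begin{equation}
T(0)\ge\tfrac12,\qquad y\le -T'(y)/T(y)\le y+1 .
\label{env}
\end{equation}
Both $e^{-y^2/2}$ and $\kappa\tail(y)$ with $\kappa\ge1$ are envelopes. We say that the noise
\emph{has envelope $T$} if
\begin{equation}
\Pr\{x\cdot a>y\}\le T(y)\quad\mbox{for all }|a|=1,\ y\ge0 .
\label{hyp}
\end{equation}
No independence, symmetry or density is assumed. Here are four examples.
\begin{enumerate}
\item If $\expect e^{v\cdot x}\le e^{|v|^2/2}$ for all $v$, we may take $T=e^{-y^2/2}$.
\item Centred Gaussian noise whose covariance matrix is at most the identity has envelope
$\tail$.
\item Independent fair signs have envelope $3.18\,\tail$ \citep{BD15}.
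\item Martingale differences with $|x_i|\le1$ have envelope $5.7\,\tail$ \citep{Pinelis06}.
\end{enumerate}
Integrating~(\ref{env}) gives, for $v,y,d\ge0$ and $u\ge1$,
\begin{align}
T\big(\sqrt{v^2+y^2}\big)&\le T(v)\,e^{-y^2/2},\label{env1}\\
T\big((u-d)_+\big)&\le T(u)\,e^{2ud},\label{env2}\\
T(u)&\ge\tfrac12e^{-3u^2/2}.\label{env3}
\end{align}
Also, $T(u+h/u)/T(u)\to e^{-h}$ as $u\to\infty$ for each fixed $h$, uniformly over envelopes.

\section{Bounding the false alarm probability for an arbitrary model}
\label{sec_main}
\subsection{The comparison theorem}
For a bounded set $B\subset\mathbb R^N$, the Wills functional \citep[see][]{Vitale96} is
\begin{equation}
\Wills(B)=\expect\sup_{v\in B}e^{\gamma\cdot v-|v|^2/2}=\int\sup_{v\in B}p_v(y)\,dy,
\label{wills}
\end{equation}
where $p_v$ is the density of $v+\gamma$.

\begin{theorem}
\label{th_main}
There is an absolute constant $K$ with the following property. For every $N$, every set $S$ of
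unit vectors, every noise with envelope $T$ and every $u\ge1$,
\begin{align}
\FAP(u)&\le70\,T(u)\,\Wills(\tfrac12KuS),\label{main1}\\
\FAP(u)&\le140\,T(u)\,\trials(Ku).\label{main2}
\end{align}
\end{theorem}

Thus the largest trials factor among all noises with envelope $\tail$ lies between
$\trials(u)$ and $140\,\trials(Ku)$. Suppose that the Gaussian $\FAP$ is at most
$\tail(u)P(u)$ for all $u\ge1$, where $P$ is a polynomial of degree $d$ with non-negative
coefficients. Then $\FAP(u)\le140K^d\,T(u)P(u)$ for every noise with envelope $T$. In
particular, a bound that is linear in the width of the frequency band stays linear. Since no
smoothness is required, the theorem also covers the box-shaped transit templates of
\citet{Kovacs02}.

We first bound the probability of an exceedance within one ball of templates. We then combine
these bounds without choosing a partition of $S$.

\subsection{Basic tools}
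Let $w(B)=\expect\sup_{v\in B}\gamma\cdot v$ be the Gaussian width. We use Talagrand's
comparison theorem in the following form (\citealt{Talagrand87}; combine theorems~8.5.5
and~8.6.1 of \citealt{Vershynin18}). There is an absolute constant $K_0\ge1$ with this
property. Suppose that a random vector $Y$ satisfies $\Pr\{|Y\cdot a|>y\}\le2e^{-y^2/2}$ for
all unit $a$ and all $y\ge0$. Let $E$ be a finite set that contains $0$ and lies in the ball
of radius $r$ about $0$. Then, for $y\ge0$,
\begin{equation}
\Pr\Big\{\max_{v\in E}Y\cdot v>K_0\big(w(E)+ry\big)\Big\}\le2e^{-y^2}.
\label{tal}
\end{equation}

We also use the fact that $\Wills$ does not increase when a set is replaced by a $1$-Lipschitz
image \citep[theorem~4.1]{Mourtada23}. Let $S=\psi(D)$, where $D$ is a box in $\mathbb R^n$
with sides $l_j$, and suppose that
\begin{equation}
|\psi(\omega)-\psi(\omega')|^2\le\sum_{j=1}^n(L_j/l_j)^2(\omega_j-\omega_j')^2 .
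\label{lip}
\end{equation}
The integral~(\ref{wills}) factorises for a box. Hence
\begin{equation}
\Wills(\theta S)\le\prod_{j=1}^n\Big(1+\frac{\theta L_j}{\sqrt{2\pi}}\Big),\qquad\theta\ge0.
\label{box}
\end{equation}

\subsection{The contribution of one ball}
Put $K_1=2K_0^2$.

\begin{lemma}
\label{lem_local}
Let $B$ be a finite set of unit vectors, all within distance $r$ of some $\psi_0\in B$. If the
noise has envelope $T$ and $u\ge1$, then
\[
\Pr\Big\{\max_{\psi\in B}x\cdot\psi>u\Big\}\le35\,T(u)\,e^{K_1(u\,w(B)+u^2r^2)} .
\]
\end{lemma}

\begin{pf}
The case $r=0$ is~(\ref{hyp}). For $r\ge\sqrt2$ the right-hand side exceeds $1$,
by~(\ref{env3}). So let $0<r<\sqrt2$, and write $\psi=c_\psi\psi_0+\psi^\perp$ with
$\psi^\perp\perp\psi_0$. Then $0<c_\psi\le1$ and $|\psi^\perp|\le r$. By Jensen's inequality,
the set of the $\psi^\perp$ has width at most $w=w(B)$. Put
\[
\xi=x\cdot\psi_0,\qquad Z=\max_{\psi\in B}x\cdot\psi^\perp .
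\]
The maximum over $B$ is at most $\xi_++Z$.

For $d\ge0$ let $F_d=\{\xi_+>u-d\}$ and $\tau_d=2T(u)e^{2ud}$. We claim that
\begin{equation}
\Pr(F_d)\le\tau_d,\qquad\Pr(F_d,\ x\cdot a>y)\le\tau_d\,e^{-y^2/2}
\label{transv}
\end{equation}
for all unit $a\perp\psi_0$ and all $y>0$. If $v=u-d\ge0$, the second event implies
\[
x\cdot\frac{v\psi_0+ya}{\sqrt{v^2+y^2}}>\sqrt{v^2+y^2},
\]
and the claim follows from (\ref{hyp}), (\ref{env1}) and~(\ref{env2}). If $d>u$, it follows
from $\tau_d\ge2T(0)\ge1$ and $T(y)\le T(0)e^{-y^2/2}$.

Restrict the law of $x$ to $F_d$, divide it by $\tau_d$, and put the missing mass at the
origin. By~(\ref{transv}), under this probability law the projection of $x$ orthogonal to
$\psi_0$ satisfies the hypothesis of~(\ref{tal}). With $d_k=K_0(w+rk)$ we obtain
\[
\Pr(F_d,\ Z>d_k)\le2\tau_d\,e^{-k^2},\qquad k=0,1,\ldots
\]
If $\xi_++Z>u$, then either $F_{d_0}$ occurs, or for some $k$ both $Z>d_k$ and $F_{d_{k+1}}$
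occur. With $b=K_0ur$, the required probability is therefore at most
\[
2T(u)e^{2K_0uw}\Big(1+2\sum_{k\ge0}e^{2b(k+1)-k^2}\Big).
\]
Now $2b(k+1)-k^2\le2b^2+1-(k-b)^2$ and $\sum_ke^{-(k-b)^2}<3$. Since $2(1+6e)<35$, the lemma
follows.
\end{pf}

\subsection{Combining the balls}
Local Gaussian widths and covering numbers determine $\ln\Wills$ up to a constant factor
\citep[theorem~4.2]{Mourtada23}. That is too coarse here, because it would raise the number of
trials to a power. The next lemma loses only a dilation and a factor $2$. Its proof starts
from a likelihood-ratio identity of the kind used by \citet{SiegmundYakir00}.

\begin{lemma}
\label{lem_glue}
Let $B\subset\mathbb R^N$ be finite, and put $B(v,r)=\{v'\in B:|v'-v|\le r\}$. Suppose that a
measure $m$ on $B$ satisfies
\[
m\big(B(v,r)\big)\le\exp\big\{K_1\big[w(B(v,r))+r^2\big]\big\}
\]
for all $v\in B$ and $r\ge0$. Then $m(B)\le2\,\Wills(10K_1B)$.
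\end{lemma}

\begin{pf}
Assume $m\ne0$ and put $\theta=10K_1$. For $v,v'\in B$ let
\[
\ell_v(v')=\theta\gamma\cdot(v'-v)-\tfrac12\theta^2|v'-v|^2,
\]
and let $\ell_v^*=\max_{v'}\ell_v(v')\ge0$. The ratio $p_{\theta v'}/p_{\theta v}$, evaluated
at $\theta v+\gamma$, equals $e^{\ell_v(v')}$. Multiplying and dividing the integrand
of~(\ref{wills}) by $\sum_vm(v)p_{\theta v}$ gives
\begin{equation}
\Wills(\theta B)=\sum_{v\in B}m(v)\,\expect\frac{e^{\ell_v^*}}{\int e^{\ell_v}dm}.
\label{SY}
\end{equation}
It suffices to show that each expectation is at least $1/2$.

Fix $v$, and put $H=\expect\ell_v^*\ge0$ and $J=\int e^{\ell_v/2}dm$. Since
$\int e^{\ell_v}dm\le e^{\ell_v^*/2}J$, Jensen's inequality gives
\begin{equation}
\expect\frac{e^{\ell_v^*}}{\int e^{\ell_v}dm}\ge\expect\,e^{\ell_v^*/2-\ln J}
\ge\frac{e^{H/2}}{\expect J}.
\label{jensen}
\end{equation}
Restricting the maximum to $B(v,r)$ shows that $H\ge\theta w(B(v,r))-\theta^2r^2/2$ for every
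$r$. The hypothesis then yields
\[
\ln m\big(B(v,r)\big)\le\frac H{10}+(5K_1^2+K_1)r^2\le\frac H{10}+\frac{\theta^2r^2}{16}.
\]
Consequently
\begin{align*}
\expect J&=\int e^{-\theta^2|v'-v|^2/8}\,dm(v')\\
&=\frac{\theta^2}8\int_0^\infty m\big(B(v,\sqrt s)\big)\,e^{-\theta^2s/8}\,ds\le2e^{H/10}.
\end{align*}
So the right-hand side of~(\ref{jensen}) is at least $1/2$.
\end{pf}

\subsection{Returning to the Gaussian trials factor}
\begin{lemma}
\label{lem_gauss}
Let $S$ be finite, let $M_\gamma=\max_{\psi\in S}\gamma\cdot\psi$, and let $U>0$ satisfy
$P:=\Pr\{M_\gamma>U\}\le1/2$. Then $\Wills(\frac12US)\le2\trials(U)$.
\end{lemma}

\begin{pf}
Conditioning on the value at the maximising template shows that $M_\gamma$ has density
$\varphi(y)\rho(y)$, where
\[
\rho(y)=\sum_{\psi\in S}\Pr\big\{\gamma\cdot(\psi'-c\psi)\le(1-c)y\ \ \forall\psi'\in S\big\}
\]
and $c$ stands for $\psi\cdot\psi'\le1$. Thus $\rho$ is non-decreasing, as is well known
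\citep[e.g.][]{CCK15}, and $\rho(U)\le\trials(U)$. With $\theta=U/2$,
\begin{align*}
\Wills(\theta S)&=\int\rho(y)\varphi(y-\theta)\,dy\\
&\le\rho(U)+e^{-\theta^2/2}\,\expect\big[e^{\theta M_\gamma};M_\gamma>U\big].
\end{align*}
Write $P=\tail(b)$ with $b\ge0$. The Gaussian isoperimetric inequality gives
$\Pr\{M_\gamma>U+s\}\le\tail(b+s)\le Pe^{-s^2/2}$ for $s\ge0$. After integration by parts, the
last term above is therefore at most
\[
Pe^{\theta U}\big(1+\theta\sqrt{2\pi}\big)=Pe^{U^2/2}\big(1+U\sqrt{\pi/2}\big).
\]
This is at most $P/\tail(U)$, because $\tail(U)\le\frac12e^{-U^2/2}$ and
$\tail(U)\le\varphi(U)/U$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th_main}]
Take $K=20K_1$. Both right-hand sides increase with $S$, and the $\FAP$ is the limit of its
values on increasing finite subsets with dense union. So we may assume that $S$ is finite.
Break ties by a fixed ordering, and define a measure on $uS$ by
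\[
m(u\psi)=\frac{\Pr\{M>u\mbox{ and }\psi\mbox{ is the maximiser}\}}{35\,T(u)} .
\]
By Lemma~\ref{lem_local}, it satisfies the hypothesis of Lemma~\ref{lem_glue}. Its total mass
is $\FAP(u)/(35T(u))$, which proves~(\ref{main1}).

If $\Pr\{M_\gamma>Ku\}\le1/2$, Lemma~\ref{lem_gauss} now gives~(\ref{main2}). Otherwise
$\trials(Ku)\ge e^{K^2u^2/2}$, and by~(\ref{env3}) the right-hand side of~(\ref{main2})
exceeds $1$.
\end{pf}

Combining (\ref{main1}) with~(\ref{box}), we see that every family satisfying~(\ref{lip}) has
\begin{equation}
\FAP(u)\le70\,T(u)\prod_{j=1}^n(1+KuL_j),\qquad u\ge1 .
\label{crude}
\end{equation}

\subsection{The role of the constant $K$}
One cannot take $K=1$ in~(\ref{main2}), whatever number replaces $140$. For example, let
$S=\{\pm N^{-1/2}\}^N$ and $u=0.9\sqrt N$. Random signs give $\FAP=1$. The Gaussian $\FAP$ is
exponentially small in $N$, since $w(S)=\sqrt{2N/\pi}$.

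Theorem~\ref{th_main} also contains Talagrand's comparison of expectations for subsets of the
sphere. Take $k$ independent copies of a noise as in example~(i), with the templates
$(\psi_1,\ldots,\psi_k)/\sqrt k$, $\psi_j\in S$. If $0<b<\expect M$ and $u=b\sqrt k$, the
$\FAP$ tends to $1$ as $k\to\infty$. Gaussian concentration bounds the trials factor at level
$Ku$ by $O(u)\exp\{Ku\sqrt k\,w(S)\}$. Hence~(\ref{main2}) forces $\expect M\le2Kw(S)$.

\section{Evaluating the coefficient for a smooth model}
\label{sec_coef}
\subsection{The optimal constant}
Let $S=\psi(D)$, where $D\subset\mathbb R^n$, $n\ge1$, is a closed box with all sides at least
$1$. Let $G_{ij}=\partial_i\psi\cdot\partial_j\psi$ be the gradient matrix of B13. We call the
family \emph{$\Lambda$-regular} if $\psi$ is $C^3$, its partial derivatives of orders $1$ to
$3$ have norm at most $\Lambda$, and $G\ge\Lambda^{-1}I$ on $D$. This restricts neither $N$
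nor the size of $D$. Put $d\Vol=\sqrt{\det G}\,d\omega$ and
\begin{equation}
R(u)=\Vol(D)\Big(\frac u{\sqrt{2\pi}}\Big)^n .
\end{equation}
The coefficient in~(\ref{rice}) is $A=\Vol(D)/(2\pi^{(n+1)/2})$. Thus
$\tail(u)R(u)\sim Az^{(n-1)/2}e^{-z}$, and $R$ is the trials factor of the Rice formula.

\begin{theorem}
\label{th_sharp}
Let $c_n=(2e/n)^{n/2}\,\Gamma(n/2+1)$. For every $\Lambda$-regular family and every noise with
envelope $T$,
\begin{equation}
\FAP(u)\le\big(c_n+o(1)\big)\,T(u)R(u),\qquad u\to\infty,
\label{sharp}
\end{equation}
where the $o(1)$ depends only on $n$, $\Lambda$ and $u$. Conversely, fix an envelope $T$ and
an injective $\Lambda$-regular $\psi$. The supremum of $\FAP(u)$ over all noises with envelope
$T$ is then $(c_n+o(1))T(u)R(u)$.
\end{theorem}

We have $c_1\approx2.07$, $c_2=e$ and $c_3\approx3.24$, while $c_n\sim\sqrt{\pi n}$ for large
$n$.

\subsection{Counting the peaks}
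We recover the number of peaks from the volume that they occupy. This is the idea of the
clumping heuristic \citep{Aldous89}. Theorem~\ref{th_main} allows us to justify it
under~(\ref{hyp}) alone.

The $\FAP$ is subadditive in $D$ and $R$ is additive. For upper bounds we may therefore assume
that the sides of $D$ lie in $[1,2]$. Then $\Vol(D)$ is bounded away from $0$ and $\infty$.
Constants in this subsection depend only on $n$ and $\Lambda$, and on $h$ where it appears.
Let $u$ be large, and put
\[
\eta(\omega)=x\cdot\psi(\omega),\qquad r=u^{-1/2},\qquad v=u-r .
\]
Let $a_{ij}(\omega,\omega')$ be the component of $\partial_i\partial_j\psi(\omega')$
orthogonal to $\psi(\omega)$. Let $\Omega$ be the event that $\max_D\eta\le u+r$ and that
\[
|x\cdot a_{ij}(\omega,\omega')|\le\Lambda\sqrt u
\]
for all $i,j$ and all $\omega,\omega'\in D$ with $\eta(\omega)\ge v$.

A \emph{peak} is a local maximum $p$ of $\eta$ with $\eta(p)\ge v$ whose distance from
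$\partial D$ exceeds $r$. Its \emph{height} is $s=u(\eta(p)-u)$. Define a measure $\mu$ on
$\mathbb R$ by
\[
\mu(I)=\frac{\expect\big[\#\{\mbox{peaks with height in }I\};\,\Omega\big]}{u^nT(u)} .
\]
Let $\beta_n=\pi^{n/2}/\Gamma(n/2+1)$ be the volume of the unit ball.

\begin{lemma}
\label{lem_peaks}
As $u\to\infty$,
\begin{equation}
\FAP(u)\le u^nT(u)\big(\mu[0,\infty)+o(1)\big).
\label{count}
\end{equation}
For each fixed real $h$, moreover,
\begin{multline}
\beta_n2^{n/2}\int(s-h)_+^{n/2}\,d\mu(s)\\
=\frac1{T(u)}\int_D\Pr\{\eta(\omega)>u+h/u\}\,d\Vol+o(1).
\label{abel}
\end{multline}
\end{lemma}

\begin{pf}
We first show that $\Pr(\Omega^c)=o(T(u))$. By (\ref{crude}) and~(\ref{env1}),
\[
\Pr\{\max\eta>u+r\}=O\big(u^ne^{-\sqrt u}\big)\,T(u).
\]
Suppose that $\eta(\omega)\ge v$ and $\pm x\cdot a_{ij}(\omega,\omega')>\Lambda\sqrt u$. The
vector
\[
b=v\psi(\omega)\pm\sqrt u\,a_{ij}(\omega,\omega')/\Lambda
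\]
satisfies $v\le|b|\le\sqrt{v^2+u}$ and $x\cdot b>v^2+u$. Hence $x\cdot b/|b|>\sqrt{v^2+u}$.
The unit vectors $b/|b|$ form a family on $D\times D$ with a bounded Lipschitz constant, and
$v^2+u\ge u^2+u/2$. By (\ref{crude}) and~(\ref{env1}), this event has probability
$O(u^{2n}e^{-u/4})T(u)$. This proves the claim.

Now work on $\Omega$. Differentiating $|\psi|^2=1$ twice gives
$\psi\cdot\partial_i\partial_j\psi=-G_{ij}$. So if $\eta(\omega)\ge v$ and
$|\omega'-\omega|\le r$, then
\begin{align}
\partial_i\partial_j\eta(\omega')
&=\big(\partial_i\partial_j\psi(\omega')\cdot\psi(\omega)\big)\eta(\omega)
+x\cdot a_{ij}(\omega,\omega')\nonumber\\
&=-uG_{ij}(\omega)+O(\sqrt u).
\label{hess}
\end{align}
In particular $\eta$ is strictly concave within distance $r$ of a peak, so distinct peaks are
more than $r$ apart. At a peak $p$, and for $|y|\le r$,
\[
\eta(p+y)=\eta(p)-\tfrac12u\,y^{\rm T}G(p)y\,\big(1+O(r)\big).
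\]
Call the set of points within distance $r$ of $p$ where $\eta>u+h/u$ the \emph{cap} of $p$.
The height $s$ of $p$ is at most $\sqrt u$, so the cap lies within $O(u^{-3/4})$ of $p$.
Distinct caps are therefore disjoint. The cap of $p$ has $\Vol$-measure
\[
\big(1+O(r)\big)\,\beta_n2^{n/2}u^{-n}(s-h)_+^{n/2}.
\]

Let $D'$ be the part of $D$ within distance $2r$ of $\partial D$. Every $\omega\notin D'$ with
$\eta(\omega)>u+h/u$ lies in a cap. To see this, let $p$ maximise $\eta$ on the closed ball of
radius $r$ about $\omega$. The strong concavity in~(\ref{hess}) gives
\[
cu|p-\omega|^2\le\eta(p)-\eta(\omega)\le2r
\]
for some $c>0$. Hence $|p-\omega|=O(u^{-3/4})<r$, and $p$ is a peak.

By Fubini's theorem, the integral on the right of~(\ref{abel}) is the expected volume of
$\{\eta>u+h/u\}$. This is $O(T(u))$, and the event $\Omega^c$ and the strip $D'$ each
contribute $o(T(u))$ to it. Summing over the caps proves~(\ref{abel}).

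Finally, $D'$ is a union of $2n$ boxes, each with one side $2r$. By~(\ref{crude}), $\eta$
exceeds $u$ on $D'$ with probability $O(u^{n-1/2})T(u)$. On $\Omega$, an exceedance elsewhere
produces a peak of positive height. This proves~(\ref{count}).
\end{pf}

\subsection{Proof of Theorem~\ref{th_sharp}}
Taking $h=-n/2$ in~(\ref{abel}) and using~(\ref{hyp}) gives
\[
\beta_nn^{n/2}\mu[0,\infty)\le e^{n/2}\Vol(D)+o(1).
\]
Since $e^{n/2}/(\beta_nn^{n/2})=c_n(2\pi)^{-n/2}$, the bound~(\ref{sharp}) follows
from~(\ref{count}).

For the converse, fix $T$, $\psi$ and $0<\delta<1$. Put $U=u+u^{-2}$ and
$P=(1-\delta)c_nT(u)R(u)$, which is less than $1$ for large $u$. With probability $P$, let
$x=U\psi(\omega)$, where $\omega$ is drawn from the normalised measure $\Vol$. Otherwise let
$x=0$. Then $\FAP(u)=P$, and it remains to check~(\ref{hyp}) for $0\le y<U$.

Write $y=U-s/U$, with $0<s\le U^2$. For a unit vector $a$, the inequality
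$U\psi(\omega)\cdot a>y$ means that $|\psi(\omega)-a|<\rho$, where $\rho=\sqrt{2s}/U$. Since
$\psi$ is an embedding of a compact box, the set of such $\omega$ has diameter at most
$2\rho(1+o(1))$ as $\rho\to0$, uniformly in $a$. Here the diameter is measured in the constant
metric given by $G$ at any point of the set. By the isodiametric inequality, the volume of the
set is at most $(1+o(1))\beta_n\rho^n$. In particular it is $O(\rho^n)$ for all $\rho$.

For $s\le\sqrt u$ we obtain
\begin{align*}
\Pr\{x\cdot a>y\}&\le(1-\delta+o(1))\,T(u)\,(2es/n)^{n/2}\\
&\le(1-\delta+o(1))\,T(u)\,e^s .
\end{align*}
For $s>\sqrt u$ the probability is $O(s^{n/2})T(u)$. On the other hand, (\ref{env1}) gives
\[
T(y)\ge T(U)\,e^{s-s^2/(2U^2)}\ge T(U)\,e^{s/2},
\]
and $T(U)\sim T(u)$. The first of these lower bounds settles the range $s\le\sqrt u$, and the
second settles the rest. So~(\ref{hyp}) holds for large $u$. As $\delta$ is arbitrary, the
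theorem is proved. \hfill$\square$

\section{Unknown noise distribution}
\label{sec_sym}
\subsection{The self-normalised periodogram}
Suppose now that the errors are independent and symmetric about zero, and otherwise arbitrary.
They may have different unknown scales and no moments. We assume that the base model is known
and has been subtracted, so that under the null hypothesis the $x_i$ are observed. Let
$g_i(\omega)$ be the signal model at the $i$th timing, multiplied by any fixed weight. Define
\begin{equation}
\eta^*(\omega)=\frac{\sum_ix_ig_i(\omega)}{\big(\sum_ix_i^2g_i(\omega)^2\big)^{1/2}},
\label{self}
\end{equation}
assuming that the denominator does not vanish on $D$. The self-normalised periodogram maximum
is $(\max_D\eta^*)_+^2/2$.

As in \citet{Efron69}, we condition on all the $|x_i|$. Then $\eta^*=\varepsilon\cdot\psi^*$,
where $\varepsilon$ is a vector of independent fair signs and
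\begin{equation}
\psi_i^*(\omega)=\frac{|x_i|\,g_i(\omega)}{\big(\sum_kx_k^2g_k(\omega)^2\big)^{1/2}} .
\label{psistar}
\end{equation}
The $\psi^*(\omega)$ are unit vectors, and their matrix $G$ can be computed from the data. Any
bound for random signs thus bounds the conditional $\FAP$ of~(\ref{self}). A threshold chosen
to keep this bound below a given tolerance also keeps the unconditional $\FAP$ below it.
Theorem~\ref{th_main} already applies, with $T=3.18\,\tail$. We now prove two sharper results
for signs.

\subsection{The Rice coefficient is preserved}
\begin{theorem}
\label{th_signs}
If the noise consists of independent fair signs, then every $\Lambda$-regular family satisfies
\begin{equation}
\FAP\le\big(1+o(1)\big)\,A\,z^{(n-1)/2}e^{-z},\qquad z\to\infty .
\label{one}
\end{equation}
The $o(1)$ depends only on $n$, $\Lambda$ and $z$.
\end{theorem}

No relation between $N$ and $z$ is assumed, and a template may be dominated by a few
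observations. For the periodogram~(\ref{self}), the quantities $A$ and $\Lambda$ are those of
the family~(\ref{psistar}). The only property of signs that we need, beyond their envelope, is
one-dimensional. It follows from Cram\'er's change of measure
\citep[cf.][]{Talagrand95,Pinelis12}.

\begin{lemma}
\label{lem_tilt}
For a unit vector $a$, let $\Pi(a)=e^{-u^2/2}\prod_i\cosh(ua_i)$, so that $\Pi(a)\le1$. For
each fixed $h$, uniformly in $N$ and $a$ as $u\to\infty$,
\[
\Pr\{\varepsilon\cdot a>u+h/u\}=\big(\Pi(a)e^{-h}+o(1)\big)\,\tail(u).
\]
\end{lemma}

\begin{pf}
Put $b_i=ua_i$, $Q=\sum_i\min(b_i^4,b_i^2)$ and $Y=\varepsilon\cdot b-u^2$. Let
$\widetilde\expect$ refer to the product law with density proportional to
$e^{\varepsilon\cdot b}$. The probability in question equals
\begin{equation}
\Pi(a)\,e^{-u^2/2}\,\widetilde\expect\big[e^{-Y};Y>h\big].
\label{tilt}
\end{equation}
There is an absolute $c>0$ such that $y^2/2-\ln\cosh y\ge c\min(y^4,y^2)$ for all $y$. Hence
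$\Pi(a)\le e^{-cQ}$, which proves the lemma when $Q>\sqrt u$.

Let $Q\le\sqrt u$. Under the new law, $Y$ has mean $\sum_ib_i\tanh b_i-u^2=O(Q)$ and variance
$\sum_ib_i^2/\cosh^2b_i=u^2-O(Q)$. The third absolute central moments of its terms sum to at
most
\[
2\sum_i\frac{|b_i|^3}{\cosh^2b_i}\le2\sum_i\min(|b_i|^3,b_i^2)\le2u\sqrt Q,
\]
by the Cauchy--Schwarz inequality. By the Berry--Esseen theorem, the distribution function of
$Y$ is within $O(u^{-7/4})$ of the normal one with the same mean and variance. The function
$e^{-y}1_{\{y>h\}}$ has total variation $2e^{-h}$. So the expectation in~(\ref{tilt}) equals
$(e^{-h}+o(1))/(u\sqrt{2\pi})$, as required.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th_signs}]
We may again assume that the sides of $D$ lie in $[1,2]$. Take $T=\kappa\tail$ with
$\kappa=3.18$. Consider any sequence of levels $u_k\to\infty$ and of $\Lambda$-regular
families, with peak measures $\mu_k$. It suffices to prove~(\ref{one}) along a subsequence. We
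may assume that $\Vol(D)$ converges and that $\int_D\Pi(\psi)\,d\Vol\to V_0$. Then
$V_0\le\lim\Vol(D)$. Lemmas~\ref{lem_peaks} and~\ref{lem_tilt} give, for every $h$,
\begin{equation}
I_k(h):=\int(s-h)_+^{n/2}\,d\mu_k(s)\to\frac{V_0\,e^{-h}}{\kappa\beta_n2^{n/2}} .
\label{limit}
\end{equation}
In particular $\mu_k[h+1,\infty)$ is bounded for each $h$, so a subsequence converges vaguely
to a measure $\mu_\infty$. For $H>h$,
\[
\int_{s\ge H+1}(s-h)^{n/2}\,d\mu_k(s)\le(H+1-h)^{n/2}I_k(H).
\]
The right-hand side tends to $0$ when first $k$ and then $H$ tends to infinity. Hence no mass
escapes to $+\infty$, and $\int(s-h)_+^{n/2}d\mu_\infty(s)$ equals the limit in~(\ref{limit})
for every $h$.

These equations determine $\mu_\infty$. Indeed, multiplying by $(h-y)_+^{n/2}$ and integrating
over $h$ gives a constant multiple of $\int(s-y)_+^{n+1}d\mu_\infty(s)$. Differentiating this
$n+2$ times in $y$, in the sense of distributions, recovers $\mu_\infty$. Since
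$\beta_n2^{n/2}\Gamma(n/2+1)=(2\pi)^{n/2}$, the unique solution is
\[
d\mu_\infty(s)=\frac{V_0}{\kappa(2\pi)^{n/2}}\,e^{-s}ds .
\]
It has no atom at $0$, so $\mu_k[0,\infty)\to V_0/(\kappa(2\pi)^{n/2})$. Now~(\ref{count})
gives $\FAP\le(1+o(1))\tail(u)R(u)$, which is~(\ref{one}).
\end{pf}

\subsection{An explicit bound at all levels}
\begin{theorem}
\label{th_explicit}
Let the $x_i$ be independent fair signs or, more generally, martingale differences with
$|x_i|\le1$. For every bounded set $B\subset\mathbb R^N$,
\begin{equation}
\expect\sup_{v\in B}e^{x\cdot v-|v|^2/2}\le\Wills\big(\sqrt{\pi/2}\,B\big),
\label{contr}
\end{equation}
and the constant $\sqrt{\pi/2}$ is optimal. Consequently, every family satisfying~(\ref{lip})
has
\begin{equation}
\FAP\le e^{-z}\prod_{j=1}^n\Big(1+L_j\sqrt{z/2}\Big),\qquad z>0 .
\label{explicit}
\end{equation}
\end{theorem}

\begin{pf}
We may assume that $B$ is finite. The supremum is convex in $x$. Conditioning successively,
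from the last coordinate to the first, therefore reduces~(\ref{contr}) to the case of signs.

Put $c=\sqrt{\pi/2}$. We replace the factors $e^{\varepsilon_iv_i-v_i^2/2}$ by
$e^{c\gamma_iv_i-c^2v_i^2/2}$ one at a time, using the two-point argument familiar from
contraction inequalities \citep{LT91,Maurer16}. After conditioning on the other coordinates,
we must show that
\begin{equation}
\expect\max_k\alpha_ke^{\varepsilon_1y_k-y_k^2/2}\le\int\max_k\alpha_k\varphi(s-cy_k)\,ds
\label{twopoint}
\end{equation}
for all $\alpha_k\ge0$ and all real $y_k$.

Let $p(y)=e^y/(2\cosh y)$. Since $\cosh y\le e^{y^2/2}$, the left-hand side
of~(\ref{twopoint}) is at most
\begin{equation}
\alpha_jp(y_j)+\alpha_k\big(1-p(y_k)\big),
\label{pair}
\end{equation}
where $j$ and $k$ are the maximisers for $\varepsilon_1=1$ and $\varepsilon_1=-1$. If
$y_j\le y_k$, this is at most $\max(\alpha_j,\alpha_k)$, and~(\ref{twopoint}) follows.

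Let $y_j>y_k$. The square $[-|s|,|s|]^2$ contains the disc of radius $|s|$, so
$(2\Phi(s)-1)^2\ge1-e^{-s^2/2}$. Equivalently, $2\Phi(s)\tail(s)\le c\varphi(s)$. Together
with $p'=2p(1-p)$, this shows that $\Phi^{-1}\circ p$ is $c$-Lipschitz. Choose $s_0$ with
$\Phi(cy_k-s_0)=p(y_k)$. Then $\Phi(cy_j-s_0)\ge p(y_j)$. In the integral in~(\ref{twopoint}),
keep only the index $j$ for $s>s_0$ and only the index $k$ for $s\le s_0$. The result is at
least~(\ref{pair}), which proves~(\ref{contr}).

For $N=1$ and $B=\{\pm\delta\}$, the left-hand side of~(\ref{contr}) is
$1+\delta+O(\delta^2)$ for a fair sign, while
$\Wills(c'B)=1+c'\sqrt{2/\pi}\,\delta+O(\delta^2)$. So no constant $c'<c$ is possible.

Finally, Markov's inequality and~(\ref{contr}) give
\[
\FAP(u)\le e^{-u^2}\expect e^{uM}\le e^{-z}\,\Wills\big(\sqrt{\pi z}\,S\big),
\]
and~(\ref{explicit}) follows from~(\ref{box}).
\end{pf}

When $G$ is constant and diagonal, the leading term of~(\ref{explicit}) exceeds~(\ref{rice})
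by the factor $2\sqrt{\pi z}\,(\pi/2)^{n/2}$. In return, (\ref{explicit}) has no unspecified
constant and no remainder, and it includes the boundary maxima.

\section{Practical examples}
\label{sec_ex}
\subsection{A signal of fixed shape}
Here the non-linear parameters are the frequency and the phase, so $n=2$. Let $W$ be the width
of the frequency band multiplied by the effective time span $T_{\rm eff}$. Measure time from
the weighted mean of the timings. For uniform phase coverage, B13 finds
$G\approx\diag(\pi qT_{\rm eff}^2,\,q)$ and $A\approx qW$. The number $q$ depends on the shape
and equals $1$ for a sinusoid.

If the family is regular and the noise has envelope $\kappa\tail$, Theorem~\ref{th_sharp}
gives
\begin{equation}
\FAP\le\big(e+o(1)\big)\,\kappa A\sqrt z\,e^{-z}.
\end{equation}
Asymptotically, it is therefore enough to raise the Gaussian threshold in $z$ by $1+\ln\kappa$.

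For symmetric errors and the statistic~(\ref{self}), let $q$ be any number such that the
matrix of the family~(\ref{psistar}) satisfies $G\le\diag(\pi qT_{\rm eff}^2,\,q)$ throughout
the scanned box. Then~(\ref{lip}) holds with $L_1=W\sqrt{\pi q}$ and $L_2=2\pi\sqrt q$. For
all $z>0$, the conditional $\FAP$ therefore satisfies
\begin{equation}
\FAP\le e^{-z}\Big(1+W\sqrt{\pi qz/2}\Big)\Big(1+\pi\sqrt{2qz}\Big).
\label{fixed}
\end{equation}
For $W=10^4$ and $q=1$, the $1$ per cent threshold is $z\approx15.2$ according
to~(\ref{rice}) and $z\approx18.5$ according to~(\ref{fixed}). In this example, a rigorous
guarantee for all independent symmetric errors raises the threshold in $u$ by about $10$ per
cent.

\subsection{The von Mises periodogram}
The model $\exp(\nu\cos(2\pi ft+\lambda))$ has $n=3$. In the notation of B13, its coefficient
is $A=W[X(\nu_{\max})-X(\nu_{\min})]$, with $X$ computed directly from the timings over the
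scanned band. Suppose that the family is regular on the scanned box. For every noise with
envelope $\kappa\tail$ we then have
\begin{equation}
\FAP\le\big(c_3+o(1)\big)\,\kappa A\,z\,e^{-z},\qquad c_3<3.25 .
\end{equation}
For symmetric errors and the statistic~(\ref{self}), the factor $c_3\kappa$ becomes $1$,
provided that $A$ and the regularity refer to~(\ref{psistar}).

Regularity has to be checked for the actual timings. It may fail near zero frequency, or when
the peaks are so narrow that they are poorly sampled. The explicit bound needs only an upper
bound on $G$. Split the range of $\nu$ into intervals of lengths $\Delta_k$. Suppose that on
the $k$th of the resulting boxes the family~(\ref{psistar}) has
$G\le\diag(\pi q_kT_{\rm eff}^2,\,q_k,\,V_k)$. Then, for all $z>0$,
\begin{multline}
\FAP\le e^{-z}\sum_k\Big(1+W\sqrt{\pi q_kz/2}\Big)\Big(1+\pi\sqrt{2q_kz}\Big)\\
\times\Big(1+\Delta_k\sqrt{V_kz/2}\Big).
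\end{multline}

\section{Conclusions}
Upper bounds of the Rice type need only control of the one-dimensional projections of the
noise. If these have a Gaussian-type envelope, the trials factor of any family of templates is
bounded by its Gaussian counterpart, up to absolute constants in the factor and in the level.
For regular $n$-parameter models, the worst asymptotic loss is the factor $c_n$. For
independent symmetric errors and a known base model, self-normalisation gives an asymptotic
bound with no loss when the resulting family is regular. It also gives the
bound~(\ref{explicit}) at every level.

Several limitations remain. The constant $K$ comes from the majorising measure theorem and has
no useful numerical value here. Theorems~\ref{th_sharp} and~\ref{th_signs} concern the leading
term only, and do not resolve the boundary correction of B13. Errors that are both asymmetric
and heavy-tailed are not covered, and we have not studied the detection power
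of~(\ref{self}).

\end{document}
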